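# One chain of inequalities for supermodular value functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dziewulski and Quah (2017) show that maximizing a positive linear functional over an upper supermodular correspondence gives a supermodular value function, and that the same is true of minimizing it over a lower supermodular correspondence. This note derives both statements, for any lattice and any ordered vector space, from one chain of three inequalities. When optima are attained, as in the original statement, the proof needs no lemma and no passage to a supremum or infimum. Applied to sequences, the same chain covers non-empty constraint sets on which the optimum is unattained or infinite. The original proof is already elementary, and the simplification is a modest one.

**Keywords:** supermodular correspondences, value functions, monotone comparative statics
**JEL Classification:** C61, D21, D24

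## 1 Introduction

Suppose that a firm can turn an input vector $x$ into any output bundle in a set $\Gamma(x)$, and that it sells its outputs at prices $q\geq 0$. Its revenue is

$$R(x):=\max\{q\cdot y : y\in\Gamma(x)\}.$$

Supermodularity of $R$ is the standard condition for the inputs to be complements (see Topkis, 1998), so one would like to verify it directly from $\Gamma$. A parallel question arises for an ambiguity averse agent, whose utility is the *minimum* of a linear objective over a set of priors.

The Main Theorem of Dziewulski and Quah (2017), henceforth DQ, answers both questions. Upper supermodularity of $\Gamma$ suffices in the maximization problem, and lower supermodularity in the minimization problem. DQ treat the two problems separately. In each, they start with an arbitrary pair of feasible points, bound its value, and then optimize over the pair.

**Results.** Section 3 proves both parts together by starting with an *optimal* pair. The hypothesis on $\Gamma$ then supplies a second pair, and the four points satisfy the same three inequalities in both problems. The submodular version of the theorem follows by a change of sign. Proposition 1 covers DQ's remark that the optima need not be attained, assuming only that the values of $\Gamma$ are non-empty.

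**Related work.** The definitions, the theorem, and the key step of applying the functional to the inequality $y+y'\leq z+z'$ are due to DQ. Starting from optimizers is a standard device, commonly used to prove that partial maximization preserves supermodularity (for that result, see Topkis, 1978, and Topkis, 1998, Theorem 2.7.6). Upper and lower supermodularity compare two sums of sets using the two usual set relations of set optimization; see Kuroiwa, Tanaka, and Ha (1997) and Hamel (2026). Jahn (2015) studies such comparisons through linear functionals. DQ develop their own theory further in Dziewulski and Quah (2019, 2024). No result from these sources is used in the proofs below.

The contribution here is a more economical arrangement of DQ's argument, with no new mechanism. The comparison in Section 3 is with their July 2017 proof and with the argument by support functions. I have not compared it line by line with their later papers, so I cannot certify that it is simpler than every proof in print.

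## 2 Basic concepts

A *lattice* is a partially ordered set $X$ in which any two elements $x,x'$ have a greatest lower bound $x\wedge x'$ and a least upper bound $x\vee x'$. A function $f:X\to\mathbb R$ is *supermodular* if

$$f(x)+f(x')\leq f(x\wedge x')+f(x\vee x')\quad\text{for all }x,x'\in X,$$

and *submodular* if $-f$ is supermodular.

An *ordered vector space* is a real vector space $Y$ with a reflexive and transitive relation $\leq_Y$ that is preserved by translations and by multiplication by non-negative scalars. The relation need not be antisymmetric, and $Y$ carries no topology. A linear functional $\phi:Y\to\mathbb R$ is *positive* if $y\leq_Y z$ implies $\phi(y)\leq\phi(z)$.

### 2.1 Upper and lower supermodularity

Let $\Gamma:X\to Y$ be a correspondence with non-empty values. Given $x,x'\in X$, the letters $y,y',z,z'$ will always stand for points

$$y\in\Gamma(x),\qquad y'\in\Gamma(x'),\qquad z\in\Gamma(x\wedge x'),\qquad z'\in\Gamma(x\vee x').$$

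Both of DQ's notions concern the inequality

$$y+y'\ \leq_Y\ z+z'. \tag{1}$$

The correspondence is *upper supermodular* if, for all $x,x'$, every pair $(y,y')$ satisfies (1) with some pair $(z,z')$. It is *lower supermodular* if, for all $x,x'$, every pair $(z,z')$ satisfies (1) with some pair $(y,y')$.

Reversing (1) defines *upper* and *lower submodularity*. Adding $-a-b$ to both sides shows that $a\leq_Y b$ is equivalent to $-b\leq_Y -a$. Hence $\Gamma$ is upper (lower) submodular exactly when $-\Gamma$ is upper (lower) supermodular.

## 3 Value functions of supermodular correspondences

As in DQ, writing max or min presumes that the optimum is attained. Proposition 1 removes this assumption.

**Main Theorem** (Dziewulski and Quah, 2017). *Let $X$ be a lattice, $Y$ an ordered vector space, $\Gamma:X\to Y$ a correspondence, and $\phi:Y\to\mathbb R$ a positive linear functional. The function $f:X\to\mathbb R$ is supermodular in each of the following cases:*

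(i) *$\Gamma$ is upper supermodular and $f(x)=\max\{\phi(v):v\in\Gamma(x)\}$ for all $x$;*

(ii) *$\Gamma$ is lower supermodular and $f(x)=\min\{\phi(v):v\in\Gamma(x)\}$ for all $x$.*

*Proof.* Fix $x,x'\in X$. In case (i), choose $y,y'$ to be maximizers, and in case (ii), choose $z,z'$ to be minimizers. The hypothesis on $\Gamma$ supplies the other pair so that (1) holds. Then

$$f(x)+f(x')\ \leq\ \phi(y+y')\ \leq\ \phi(z+z')\ \leq\ f(x\wedge x')+f(x\vee x'). \tag{2}$$

The middle inequality is $\phi$ applied to (1). Since $\phi$ is additive, the outer inequality at the optimal pair is an equality. The other outer inequality holds because a feasible point has value at most the maximum in case (i), and at least the minimum in case (ii). □

This proof saves two things relative to DQ's. First, the maximization and minimization problems share one calculation, and differ only in the end of (2) from which the points are chosen. Second, the calculation ends at the desired inequality. DQ's two calculations each yield a bound on an arbitrary pair, and each is followed by an optimization over that pair. That last step uses the identity

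$$\sup_{a\in A,\ b\in B}\big[\phi(a)+\phi(b)\big]=\sup_{a\in A}\phi(a)+\sup_{b\in B}\phi(b), \tag{3}$$

or its counterpart for infima.

One could also prove the theorem by comparing the support functions of the sets $\Gamma(x)+\Gamma(x')$ and $\Gamma(x\wedge x')+\Gamma(x\vee x')$. That argument needs identity (3) for both sums, the monotonicity of support functions under the relevant set relation, and the counterparts of these facts for minima. The proof above needs none of them as separate steps.

DQ's submodular theorem requires no further calculation.

**Main Theorem $(*)$** (Dziewulski and Quah, 2017). *Let $X$, $Y$, $\Gamma$, and $\phi$ be as above. The function $f:X\to\mathbb R$ is submodular in each of the following cases:*

(i) *$\Gamma$ is upper submodular and $f(x)=\min\{\phi(v):v\in\Gamma(x)\}$ for all $x$;*

(ii) *$\Gamma$ is lower submodular and $f(x)=\max\{\phi(v):v\in\Gamma(x)\}$ for all $x$.*

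*Proof.* In case (i), $-f(x)$ is the maximum of $\phi$ over $-\Gamma(x)$, and $-\Gamma$ is upper supermodular. In case (ii), it is the minimum, and $-\Gamma$ is lower supermodular. By the Main Theorem, $-f$ is supermodular. □

DQ note in their footnote 8 that both theorems remain true with suprema and infima. Their proof gives this extension without change, which is its advantage over the one above. Here one replaces the optimizers in (2) by optimizing sequences, as shown in the Appendix.

**Proposition 1.** *Suppose that $\Gamma$ has non-empty values. The Main Theorem and Main Theorem $(*)$ remain true with* sup *and* inf *in place of* max *and* min*, where a supremum may equal $+\infty$ and an infimum may equal $-\infty$.*

A given $f$ can take at most one of the two infinite values, so the sums in the definition of supermodularity are well defined.

## Appendix

**Proof of Proposition 1.** Fix $x,x'\in X$. In case (i) of the Main Theorem, choose $y_n\in\Gamma(x)$ and $y_n'\in\Gamma(x')$ with

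$$\phi(y_n)\to f(x),\qquad \phi(y_n')\to f(x').$$

In case (ii), choose $z_n\in\Gamma(x\wedge x')$ and $z_n'\in\Gamma(x\vee x')$ with

$$\phi(z_n)\to f(x\wedge x'),\qquad \phi(z_n')\to f(x\vee x').$$

For each $n$, the hypothesis on $\Gamma$ supplies the other pair so that $y_n+y_n'\leq_Y z_n+z_n'$. Then

$$f(x)+f(x')\ \leq\ \liminf_n\phi(y_n+y_n')\ \leq\ \liminf_n\phi(z_n+z_n')\ \leq\ f(x\wedge x')+f(x\vee x').$$

The outer inequality at the optimizing sequences is an equality, because $\phi$ is additive and the two limits are not infinities of opposite sign. The other two inequalities hold term by term, for the same reasons as in (2). Thus $f$ is supermodular. Applying this conclusion to $-\Gamma$ gives the submodular statements. □
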